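# A Hirsch index sets the worst-case limit of timescale separation in large multilayer networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** At infinite timescale separation, a fast layer relaxes to the stationary state selected by its slow regulators, and links from fast to slow layers create no mutual information. These statements hold at fixed system size. We determine, up to a subpolynomial factor, how much separation guarantees them at arbitrary size. We consider stationary master equations with one fast block, whose stationary probabilities are bounded below, and any number of other finite-state layers. Topology, timescales, feedback and interaction order are arbitrary. The answer is a single frequency $h$, a rate-weighted Hirsch index of the interaction network. If the fast block relaxes much faster than $h\,e^{C\sqrt{\log m}}$, where $m$ is an effective size, the separated solution is accurate for every choice of rates. If it relaxes much more slowly than $h$, the solution fails for suitable state spaces and rates on the same network. The subpolynomial factor cannot be removed. For $n$ layers with a common timescale and no feedback, the worst-case critical timescale ratio is $n^{1/\gamma+o(1)}$ on scale-free networks with degree exponent $\gamma>2$. For additive triadic interactions with free wiring it is $n^{1/2+o(1)}$, and two-node layers attain this value.

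---

Cells, neural circuits and chemical networks contain many slow components exposed to the same rapidly changing signals. The usual description of such systems freezes the slow variables, lets the fast ones relax, and averages over them [1–3]. Nicoletti and Busiello [4] developed this procedure into a theory of information propagation in multilayer systems. Their joint distribution factorizes into conditional stationary laws. Feedback interactions, from slow to fast layers, generate mutual information, while direct interactions, from fast to slow layers, do not. The theory has since been extended to Gaussian and more general processes [5,6] and to information rates [7].

These results send the timescale ratio to infinity in a fixed network. Applying them requires knowing when a finite ratio is large enough, and in a large network there are two natural guesses. One may require the fast layer to outpace each slow layer, or to relax before any slow layer in the whole system jumps. The two conditions differ by a factor equal to the number of layers. Particular populations are known to respond faster than their members [8,9], and communication can improve collective sensing [10]. We know of no earlier criterion that covers all networks and all rates.

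Here we show that neither guess is correct in general. The relevant frequency is a weighted form of the Hirsch index [11,12] of the interaction network. We bound the error of the factorized solution in terms of this frequency, without taking any limit. We then construct, on every network, a dynamics for which the factorization fails at this frequency. We apply the criterion to scale-free networks and to interactions of any order, and use disjoint layers to show that the gap between the two bounds is unavoidable. All proofs are in the Methods.

## Information from a fast layer

We begin with an example built from the binary triadic interactions of [4]. A fast two-node layer $X$ flips at rate $1/\tau_f$. The slow system has $n$ two-node layers, with joint state $Y$, and each jumps at rate at most $1/\tau_s$. We write $\lambda=\tau_s/\tau_f$. Nothing acts back on $X$, so the stationary mutual information $I(X;Y)$ vanishes as $\lambda\to\infty$ at fixed $n$. All logarithms are natural.

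Arrange the slow layers in stars. Each center occasionally copies $X$, and each of its $d$ leaves occasionally copies the center. A typical center holds a sample far too old to be informative. However, if all its leaves disagree with it, none has been updated since the sample was taken. The sample is then only about $\tau_s/d$ old, and an observer can see this from a single snapshot.

**Proposition.** *For every $\delta>0$ and all sufficiently large $\lambda$, there is such a system of stars with $n\le C_\delta\lambda^2\log\lambda$ layers and $I(X;Y)\ge\log2-\delta$.*

Two resources are involved. Samples must be taken often enough that some are recent. Other events must also occur near the sampling layers often enough to reveal which samples are the recent ones. We now quantify both resources for a general network.

## General multilayer architectures

Let $X$ be a finite-state fast block, which may contain several layers. Let $Y=(Y_1,\dots,Y_n)$ collect the remaining finite-state layers.

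The layers of $Y$ change through finitely many *channels*. A channel $\alpha$ changes one target layer $i(\alpha)$, reads a set $V_\alpha\ni i(\alpha)$ of layers, and has a cap $\kappa_\alpha>0$. Its transition rates are arbitrary functions of $X$ and $Y_{V_\alpha}$, with total at most $\kappa_\alpha$. A layer with general higher-order regulation can be represented by one channel that reads all its regulators. With additive triadic interactions, each nonnegative term of the rate matrix is a channel reading at most one other layer.

Feedback is specified by a set $\mathcal R$ of layers that regulate $X$. When $Y=y$, the fast block has an irreducible generator $Q_y$ depending only on $y_{\mathcal R}$, with stationary law $\pi_y$. We assume that $\pi_y(x)\ge\pi_{\min}>0$, and that $\tau_f$ is a relaxation time in relative entropy:

$$
D_{\rm KL}(pe^{tQ_y}\,\|\,\pi_y)\le e^{-t/\tau_f}D_{\rm KL}(p\,\|\,\pi_y)\qquad\text{for all }p,\ y,\ t\ge0. \tag{1}
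$$

Every finite irreducible chain has such a time. We call the targets, read sets, caps and $\mathcal R$ an *architecture*. State spaces and rates consistent with it form an *admissible dynamics*.

Timescale separation replaces a stationary law $p(x,y)$ by $\pi_y(x)p(y)$. This is the step iterated in the decomposition of [4]. Its error is

$$
\mathcal E=\sum_{x,y}p(x,y)\log\frac{p(x,y)}{\pi_y(x)\,p(y)} . \tag{2}
$$

Without feedback, $\mathcal E=I(X;Y)$, the information generated by direct interactions. With feedback, $\mathcal E\ge I(X;Y\mid Y_{\mathcal R})$, so it also bounds all information about $X$ beyond that held by its regulators.

## Information propagation and the collective frequency

Two channels *conflict*, written $\alpha\sim\alpha'$, if either reads the target of the other. In particular $\alpha\sim\alpha$. The *exposure* of a channel is

$$
d_\alpha=\sum_{\alpha'\sim\alpha}\kappa_{\alpha'},
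$$

except that we set $d_\alpha=\infty$ if its target belongs to $\mathcal R$. The *collective frequency* of the architecture is

$$
h=\max\Big\{\omega>0:\ \sum_{\alpha:\ d_\alpha\ge\omega}\kappa_\alpha\ge\omega\Big\}. \tag{3}
$$

Thus $h$ is the largest frequency such that the channels with exposure at least $h$ have total cap at least $h$. The maximum exists because the sum is nonincreasing and left-continuous in $\omega$. Define also

$$
s=h\tau_f,\qquad m=2+\frac1h\sum_\alpha\kappa_\alpha .
$$

**Theorem 1.** *The following statements hold for every architecture.*

*(i) If $s\le1$, every stationary state of every admissible dynamics satisfies*

$$
\mathcal E\le s\,\exp\!\Big(C\sqrt{\log(m/s)}\Big), \tag{4}
$$

*where $C$ depends only on $\pi_{\min}$. In this statement, $h$ may be replaced by any upper bound on it in the definitions of $s$ and $m$.*

*(ii) Suppose there is no feedback and $X$ has generator $q/\tau_f$, with $q$ irreducible. For every $\delta>0$ there is $s_0$, depending only on $q$ and $\delta$, such that if $s\ge s_0$, some admissible dynamics has $I(X;Y)\ge H(X)-\delta$.*

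*(iii) With or without feedback, if $s$ exceeds an absolute constant, some admissible dynamics with a two-state $X$ and $\pi_{\min}\ge1/4$ has $\mathcal E\ge1/32$.*

The bound (4) does not depend on the number of states of the slow layers, or on how they mix. Since $s\,e^{C\sqrt{\log(1/s)}}=O(\sqrt s)$, it guarantees timescale separation whenever

$$
1/\tau_f\gg h\,e^{2C\sqrt{\log m}} .
$$

Parts (ii) and (iii) show that no such guarantee is possible when $1/\tau_f\ll h$. This can happen even when each layer is much slower than $X$.

The reason is that a snapshot can retain the order of conflicting events, but has no direct access to their times. Where conflicts are frequent, order serves as a timestamp, as with the logical clocks of distributed computing [13]. This gives (ii).

For (i), consider a window somewhat shorter than $1/h$. The highly exposed channels are usually silent, and the other events form small clusters, as in Harris's construction of interacting particle systems [14]. These clusters see the fast trajectory only through a limited number of iterated integrals [15]. We show that such integrals cannot concentrate their information on the present instant. That step adapts the monotonicity of entropy increments for random walks on groups [16] and uses the information flow of stochastic thermodynamics [17].

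## Scale-free networks and interaction order

Consider $n$ layers without feedback, with the caps of each layer summing to at most $1/\tau_s$. Let $X$ have generator $q/\tau_f$ for a fixed irreducible $q$, and take $\lambda=n^a$ with $a>0$. We call $a_c$ the *critical exponent* if the supremum of $I(X;Y)$ over admissible dynamics tends to $0$ for $a>a_c$ and to $H(X)$ for $a<a_c$.

**Corollary.** *(a) Suppose each layer has one channel, with cap $1/\tau_s$. Then $h\tau_s$ is the largest integer $j$ such that $j$ layers have at least $j-1$ neighbors, ignoring link directions. Let $\gamma>2$. If the number of layers with at least $j$ neighbors is within constant factors of $nj^{1-\gamma}$ for $1\le j\le n^{1/(\gamma-1)}$, then $a_c=1/\gamma$.*

*(b) Suppose each channel reads at most $r$ layers of $Y$ besides its target, where $1\le r<n$ and $r=n^{b+o(1)}$. Take the supremum over architectures as well. Then $a_c=(1+b)/2$.*

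On a scale-free network the relevant scale $n^{1/\gamma}$ lies strictly between the mean degree and the largest degree. Part (b) measures the effect of interaction order. Additive triadic networks need at least $\lambda^{2-o(1)}$ layers to track a fast one, and by the Proposition two-node layers achieve this exponent for a symmetric two-state input. No fixed higher order improves it. Interactions of order proportional to $n$ reduce the required size to $\lambda^{1+o(1)}$.

## Information in disjoint layers

It remains to ask whether the exponential factor in (4) is needed. Consider disjoint slow layers exposed to a common fast environment, the many-component version of the last example of [4]. Here $h=1/\tau_s$ and $m=n+2$.

**Theorem 2.** *Let $X$ be a two-state layer flipping at rate $1/\tau_f$. For every $\delta>0$ there is $C_\delta$ such that, for all sufficiently large $\lambda$ and all $n\ge\exp(C_\delta\log^2\lambda)$, there are $n$ identical, noninteracting, finite-state layers with jump rates at most $1/\tau_s$ and $I(X;Y)\ge\log2-\delta$.*

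These layers track a frequency $h\,e^{c\sqrt{\log m}}$, with $c>0$. The square root in (4) therefore cannot be replaced by any function of smaller order.

Each layer simply stores its latest samples of $X$, in order. This is a stationary, continuous-time relative of trace reconstruction, in which a finite string is recovered from random subsequences [18,19]. We use no result from that literature.

## Discussions

The principle that direct interactions generate no information has a range of validity that can be read from the architecture. Up to a subpolynomial factor, the fast relaxation rate must exceed the collective frequency (3). The same condition controls the factorized solution in the presence of feedback. Evaluating it requires only the wiring and upper bounds on the rates.

The statements have three limitations. First, they concern the worst case over rates, and a particular dynamics may be accurately separated much earlier. The construction for a general architecture also uses layers with many states and lets $X$ act on the most exposed channels. Second, the information in the constructions belongs to the joint state of the slow layers, so it need not appear in the pairwise information matrix of [4]. Third, the constant in (4) depends on $\pi_{\min}$, so the bound is uniform in the size of the slow system but not in that of the fast block. Networks in which both are large remain to be understood.

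## Methods

**Clocks and conventions.** Give each channel an independent Poisson clock of rate $\kappa_\alpha$. At each ring it applies a stochastic update to its target, possibly leaving it unchanged. We observe the system at time $0$ and write $x(a)=X(-a)$ for the input at *age* $a$. The number of states of $X$ is $A$, with $2\le A\le1/\pi_{\min}$, and $H_2$ is the binary entropy. By Fano's inequality, guessing $X$ from $Y$ with error probability $p\le1/2$ gives $H(X|Y)\le H_2(p)+p\log A$.

We write $G$ for an independent standard Gaussian vector and use three elementary facts.

- **(G1)** If a known linear map $M$ has norm at most $b$, then $Mv+b\sigma G$ can be simulated from $v+\sigma G$. Apply $M$ and add Gaussian noise of covariance $\sigma^2(b^2\,\mathrm{Id}-MM^{\mathsf T})$.
- **(G2)** The laws of $v+\sigma G$ and $v'+\sigma G$ are within total variation distance $|v-v'|_2/\sigma$.
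- **(G3)** For a random $V\in\mathbb R^D$ and any function $\tilde V$ of a variable $U$,

$$
I(V;V+\sigma G\mid U)\le\frac D2\log\Big(1+\frac{\mathbb E|V-\tilde V|_2^2}{D\sigma^2}\Big)\le\frac{\mathbb E|V-\tilde V|_2^2}{2\sigma^2}.
$$

**Stars of two-node layers.** We prove the Proposition. Set $\tau_s=1$, fix a large $b$, and put

$$
d=\lceil b^2\lambda\rceil,\qquad \kappa=1/\log(2d),\qquad w=\lceil bd/\kappa\rceil .
$$

Take $w$ stars with $d$ leaves each, so that $n=O(b^5\lambda^2\log\lambda)$. Centers copy $X$ at rate $\kappa$, and leaves copy their center at rate $1$. A star is *flagged* if all its leaves disagree with its center. We guess that $X(0)$ equals the center of any flagged star.

In a flagged star, no leaf has rung since the last ring of the center. Let $a=1/(b\lambda)$. The probability that some flagged star holds a sample older than $a$ is at most $w(\kappa/d)e^{-da}\le2be^{-b}$. The probability that $X$ has flipped within age $a$ is at most $1/b$.

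It remains to show that a flagged star exists. Let $a_1<a_2$ be the ages of the last two rings of a center, with joint density $\kappa^2e^{-\kappa a_2}$. Put $a_*=1/d+\log(2d)$. The star is flagged if both of the following events occur:

1. No leaf rings at ages below $1/d$, and every leaf rings in $[1/d,a_*]$. This has probability at least $1/(2e)$.
2. We have $a_1\le1/d$, $a_2>a_*$ and $x(a_2)\ne x(a_1)$. Given the input, this has probability at least

$$
\frac\kappa d\,\min_{z}\int_{a_*}^\infty\kappa e^{-\kappa u}\,\mathbf 1\{x(u)=z\}\,du .
$$

Each of the two integrals has mean at least $1/(2e^2)$ and variance $O(1/\lambda)$. Both therefore exceed $1/20$ with probability $1-o(1)$. Given the input, the two events are independent, as are different stars. So no star is flagged with probability at most $e^{-b/110}+o(1)$. Taking $b$ large and applying Fano's inequality completes the proof. ∎

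**Signatures of the fast trajectory.** Let $\mathcal A_k$ be the real algebra spanned by words of length at most $k$ in letters $e_x$, one for each state of $X$. The product is concatenation, with longer words set to zero. Its dimension is $D_k\le2A^k$. We write $|\cdot|_1$ and $|\cdot|_2$ for the norms of the coefficient vector. Multiplication by $g$, on either side, has operator norm at most $|g|_1$ in both norms.

The signature $S(a,b)\in\mathcal A_k$ has constant term $1$ and coefficients

$$
S_{u_1\cdots u_j}(a,b)=\int_{a<a_1<\dots<a_j<b}\ \prod_{i=1}^j\mathbf 1\{x(a_i)=u_i\}\,da_1\cdots da_j .
$$

It is the ordered product of the factors $\exp(te_x)$ over the holding intervals of the path. Hence $S(a,c)=S(a,b)S(b,c)$ [15]. The length-$j$ parts of $S(a,b)$ and of its inverse have $\ell^1$ norm at most $(b-a)^j/j!$, so

$$
|S(a,b)^{\pm1}|_1\le\min\{e^{b-a},(1+b-a)^k\}. \tag{S1}
$$

If $j\le k$ independent uniform ages in $[0,1]$ are sorted, the input values at those ages form the word $u$ with probability $j!\,S_u(0,1)$.

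**Information about the present in a noisy signature.**

**Lemma.** *Let $X$ be an autonomous stationary chain with irreducible generator $Q$, stationary law $\pi$, and relaxation time $\tau$ in the sense of (1). Let $Z=(S(0,1)+\sigma G,\ x(1))$, with $S$ in $\mathcal A_k$. Then*

$$
I(x(0);Z)\le\tau B,\qquad B=\log A+D_k\log(1+e^3/\sigma).
$$

*Proof.* Write $Z_b^\sigma=(S(0,b)+\sigma G,\ x(b))$. Facts (S1) and (G1) provide two simulations.

- Given the path on $[0,a]$, multiplication by $S(0,a)^{-1}$ turns $Z_1^{\sigma/e^2}$ into $(S(a,1)+(\sigma/e)G,\ x(1))$.
- From $Z_b^{\sigma/e}$, sample a continuation of the path from $x(b)$ and multiply by its signature on $[b,1]$. This produces $Z$, with the correct joint law with the path on $[0,b]$.

Let $\eta=1/L$ for an integer $L$. Then

$$
\begin{aligned}
B\ \ge\ I(x;Z_1^{\sigma/e^2})
&\ge\sum_{j=0}^{L-1}I\big(x((j+1)\eta);Z_1^{\sigma/e^2}\ \big|\ x_{[0,j\eta]}\big)\\
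&\ge\sum_{j=0}^{L-1}I\big(x(\eta);Z_{1-j\eta}^{\sigma/e}\ \big|\ x(0)\big)\\
&\ge\eta^{-1}I\big(x(\eta);Z\mid x(0)\big).
\end{aligned}
$$

The first inequality is (G3), and the second is the chain rule. The third uses the first simulation, the Markov property and stationarity. The fourth uses the second simulation.

Let $\rho_z$ be the law of $Z$ given $x(0)=z$, and $\rho_{zz'}$ its law given also $x(\eta)=z'$. The last conditional information is the average of $D_{\rm KL}(\rho_{zz'}\|\rho_z)$. A pair with $z\ne z'$ has probability $\eta\,\pi(z')Q(z',z)+o(\eta)$, and $\rho_{zz'}\to\rho_{z'}$ weakly as $\eta\to0$. Lower semicontinuity of relative entropy gives

$$
B\ge\sum_{z\ne z'}\pi(z')Q(z',z)\,D_{\rm KL}(\rho_{z'}\|\rho_z).
$$

Let $p_Z$ be the posterior law of $x(0)$, which is strictly positive. By Bayes' formula, the right side equals

$$
\mathbb E\Big[-\frac d{dt}D_{\rm KL}(p_Ze^{tQ}\|\pi)\Big|_{t=0}\Big].
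$$

By (1), this is at least $\mathbb E\,D_{\rm KL}(p_Z\|\pi)/\tau=I(x(0);Z)/\tau$. ∎

**Accuracy of the separated solution.** We prove Theorem 1(i). Choose the time unit so that $h$, or the chosen upper bound on it, equals $1$. Then $\tau_f=s$. Call a channel *heavy* if $d_\alpha>1$ and *light* otherwise. Letting $\omega\downarrow1$ in (3) shows that the heavy channels have total cap at most $1$. Set

$$
v=\log(4m/s^2),\qquad k=\lceil\sqrt v\rceil,\qquad T=e^{-1-\sqrt v},\qquad \sigma=\frac{e^{-v}}{k!\,D_k}.
$$

*Step 1: removing heavy channels and feedback.* Let $T'$ be the smaller of $T$ and the age of the last heavy ring. Condition on the heavy clocks and on the state $(x_0,y_0)$ just after time $-T'$. Every channel that targets $\mathcal R$ is heavy. On the remaining interval, $X$ is therefore autonomous with generator $Q_{y_0}$, it is independent of the light clocks, and $\pi_{Y(0)}=\pi_{y_0}$. By convexity,

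$$
\mathcal E\le\mathbb E\,D_{\rm KL}\big(\,\mathbb P(X(0)\in\cdot\mid Y(0),T',x_0,y_0)\ \big\|\ \pi_{y_0}\big).
$$

For fixed $t\le T$ and $y_0$, consider the experiment on $[-t,0]$ in which only light channels act and $x_0$ is drawn from $\pi_{y_0}$. In this experiment the average of the divergence above is $I(X(0);Y(0),x_0)$. Let $I_t$ be its maximum over $y_0$. Each $x_0$ has weight at least $\pi_{\min}$, so

$$
\mathcal E\le\pi_{\min}^{-1}\,\mathbb E\,I_{T'} . \tag{S2}
$$

*Step 2: clusters of rings.* In this experiment, join two rings if their channels conflict, and call the connected components *clusters*. The expected number of rings is at most $mt$. The rings that conflict with a given light channel have total intensity at most $t$.

A cluster with more than $k$ rings contains a connected set of exactly $k+1$ rings. Sum over the $(k+1)^{k-1}$ labeled spanning trees and use the factorial moments of the Poisson process. The expected number of such sets is at most

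$$
\frac{(k+1)^{k-1}}{(k+1)!}\,m\,t^{k+1}\le m(eT)^{k+1}\le me^{-v}.
$$

No cluster reads or changes a target of another cluster. Given the number of rings of each channel, the ring times are independent and uniform. Within a cluster, the order of the channel labels is independent of the sorted times. A cluster of $j$ rings thus depends on the input only through the word of $j$ values that it samples.

Rescale the ages to $[0,1]$. Given the input and the ring counts, the words of different clusters are independent, with laws $j!\,S_u(0,1)$ for $j\le k$.

*Step 3: simulating the network.* Let $Z$ be the noisy signature of the Lemma, which includes $x_0$. For each $j\le k$, multiply its length-$j$ part by $j!$ and take a nearest probability vector in $\ell^1$. This estimates the law of a cluster's word within total variation $k!\,\sigma|G|_1$.

Draw the ring counts, draw the words from these estimates, and apply the updates to obtain $\hat Y$. If a cluster has more than $k$ rings, set $\hat Y=y_0$. Since $\mathbb E|G|_1\le D_k$, we can couple $\hat Y$ with $Y(0)$, on the same input path, so that they differ with probability at most

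$$
me^{-v}+mT\,k!\,\sigma D_k\le2me^{-v}=s^2/2 .
$$

Revealing whether they differ costs at most $H_2(s^2/2)$, and on that event the entropy of $X(0)$ is at most $\log A$. The rescaled relaxation time is $s/t$. Data processing and the Lemma therefore give

$$
I_t\le\min\{\log A,\ sB/t\}+H_2(s^2/2)+(s^2/2)\log A .
$$

*Step 4: averaging.* The law of $T'$ has density at most $1$ on $(0,T)$ and an atom at $T$. Splitting the integral at $t=s$ gives

$$
\mathbb E\min\{\log A,\ sB/T'\}\le sB/T+s\log A+sB\log(1/s).
$$

Moreover $H_2(s^2/2)\le2s$, $\log(1/s)\le v$ and $B=O(A^kv)$, with constants depending only on $A$. Hence (S2) gives $\mathcal E\le s\,e^{C\sqrt v}$. Since $m\ge2$, we have $v\le3\log(m/s)$, and (4) follows. ∎

**Timestamps from conflicts.** We prove Theorem 1(ii). Take $h=1$, so that $\tau_f=s$. By (3), the channels with $d_\alpha\ge1$ have total cap at least $1$. We use only that this total is at least $1/2$.

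If one of them has $\kappa_\alpha\ge1/2$, let it copy $X$ at every ring. Its sample has mean age at most $2$, and so differs from $X(0)$ with probability $O(1/s)$.

Otherwise, choose among them a set $\mathcal H$ with total cap in $[1/2,1]$. Each $\alpha\in\mathcal H$ satisfies $d_\alpha-\kappa_\alpha\ge1/2$. At each of its rings, it copies $X$ into a register of its target reserved for this purpose. Put $b=s^{-1/4}\le1/2$. Mark each ring of every other channel that conflicts with $\alpha$ independently, with probability $b/(d_\alpha-\kappa_\alpha)$. The $\alpha$-marked rings have total rate $b$. Call $\alpha$ *fresh* if none has occurred since its own last ring.

Freshness can be stored in the state. For each $\alpha\in\mathcal H$ and each conflicting $\alpha'\ne\alpha$, consider two kinds of events: rings of $\alpha$, and $\alpha$-marked rings of $\alpha'$. At least one of the two channels reads the target of the other. Call it the copier, and call the other the writer.

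At its events, the writer draws a uniform label from $\{1,\dots,\Lambda\}$ into a register reserved for this pair. At its events, the copier copies that label into a register of its own target. The registers agree if the copier acted last, and otherwise agree with probability $1/\Lambda$. These updates are admissible. For large $\Lambda$, the snapshot identifies all fresh channels with arbitrarily small error probability.

We guess the sample of any fresh channel. The member of $\mathcal H$ that rang last has mean age at most $2$. Later rings marked for it come from outside $\mathcal H$, at rate at most $b$. It therefore fails to be fresh with probability at most $2b$.

The probability that some fresh channel holds a sample older than $a=s^{1/2}$ is at most

$$
\sum_{\alpha\in\mathcal H}\int_a^\infty\kappa_\alpha e^{-(\kappa_\alpha+b)u}\,du\le\frac{e^{-ba}}b=s^{1/4}e^{-s^{1/4}}.
$$

Finally, $X$ jumps within age $a$ with probability $O(s^{-1/2})$, with a constant depending only on $q$. All these errors vanish as $s\to\infty$, uniformly over architectures. Fano's inequality gives (ii). ∎

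**Rapid feedback.** We prove Theorem 1(iii). Suppose first that the channels with $h\le d_\alpha<\infty$ have total cap at least $h/2$. Apply the preceding construction to a symmetric two-state $X$ that ignores its regulators. Then $\mathcal E=I(X;Y)\ge1/32$ for large $s$.

Otherwise, the channels that target $\mathcal R$ have total cap $\nu\ge h/2$. Make these layers binary, and let every such ring flip its target. Their parity $P$ then flips at rate $\nu$. Redraw $X$ at rate $1/\tau_f$, setting it equal to $P$ with probability $3/4$. Condition (1) holds by convexity of relative entropy. In the stationary state, for $s\ge1$,

$$
\mathbb P(X=P)=\frac12+\frac1{4(1+2\nu\tau_f)}\le\frac58 .
$$

The separated solution assigns this event probability $3/4$. Pinsker's inequality gives $\mathcal E\ge2(1/8)^2=1/32$. ∎

**Critical exponents.** We prove the Corollary, with $\tau_s=1$. The relaxation time of $q/\tau_f$ is a constant multiple of $\tau_f$, which does not affect exponents. If $h\le\omega$ with $\omega\ge1$, Theorem 1(i) applies with $m\le n+2$, and its exponential factor is $n^{o(1)}$. Together with Theorem 1(ii), this reduces the claim to finding the order of $h$.

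In (a), the exposure of a layer is one plus its number of neighbors, which gives the stated formula. The condition $nh^{1-\gamma}\asymp h$ gives $h\asymp n^{1/\gamma}$.

In (b), definition (3) and a count of conflicts give

$$
h^2\le\sum_\alpha\kappa_\alpha d_\alpha\le2\sum_\alpha\kappa_\alpha\sum_{\alpha':\,i(\alpha')\in V_\alpha}\kappa_{\alpha'}\le2(r+1)n .
$$

Conversely, give each layer one channel of cap $1$. Divide $\lfloor\sqrt{rn}/2\rfloor$ layers into at most $\tfrac32\sqrt{n/r}$ groups of size at most $r$. Let each remaining layer read one group, distributing the readers evenly. Each selected layer has at least $\lfloor\sqrt{rn}/3\rfloor$ readers, so $h\ge\lfloor\sqrt{rn}/3\rfloor$. ∎

**Disjoint layers: construction.** The remaining paragraphs prove Theorem 2. Set $\tau_s=1$, so that $X\in\{+,-\}$ flips at rate $\lambda$. Fix $0<\theta<1/10$ and put

$$
\ell=\log\lambda,\quad R=\ell^2/\theta,\quad \eta=e^{-R},\quad k=\lceil2\ell\rceil,\quad J=\lceil6R/\theta^2\rceil,
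$$

$$
\sigma=\eta^{1-\theta},\qquad\sigma'=\sigma/(1+2J)^k,\qquad n\ge\eta^{-2}.
$$

Limits are taken as $\lambda\to\infty$ at fixed $\theta$. Fixed powers of $\lambda$, $D_k$ and $(CJ)^k$ are then $\eta^{-o(1)}$.

Let $\Gamma_j$ be the $j$th arrival of an auxiliary Poisson process of rate $1$. We have $\mathbb E(1+\Gamma_J)^p\le(1+J+p)^p$ for integers $p\ge1$. Chernoff's bound gives

$$
\mathbb P(\Gamma_J<(1-\theta)J)\le\eta^2,\qquad\mathbb P(\Gamma_J>(1+\theta)J)\le\eta^2. \tag{S3}
$$

Define $f_j=\mathbb E_\Gamma S(0,\Gamma_j)\in\mathcal A_k$ and $F=(f_1,\dots,f_J)$. These are functions of the input path.

Each layer samples $X$ at rate $1$ and stores its last $J+k$ samples, newest first. Let $u$ be a word of length $1\le l\le k$, and count its occurrences as a subsequence of the first $j+l-1$ entries. Samples at ages $a_1<\dots<a_l$ lie among these entries exactly when at most $j-1$ other samples are younger than $a_l$. That event has probability $\mathbb P(\Gamma_j>a_l)$. Given the input, the mean count is therefore $(f_j)_u$.

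Each count is at most $(J+k)^k$, and the layers are independent given the input. Averaging over layers yields a function $\hat F$ of $Y$ with $\mathbb E|\hat F-F|_2\le\eta^{1-o(1)}=o(\sigma')$.

Put $Z=F+\sigma G$ and $Z'=F+\sigma'G$. Let $\rho_\pm$ be the laws of $Z'$ given $x(0)=\pm$, and let $\beta$ be one minus their total variation distance. The best guess of $x(0)$ from $Z'$ has error $\beta/2$. By (G2), a guess from $Y$ achieves error $\beta/2+o(1)$. We bound $\beta$ by estimating $I(x;Z)$, the information about the whole path, in two ways.

**Disjoint layers: ambiguity about the present hides the flips.** We claim that

$$
I(x;Z)\le(1+\theta)\,\lambda JR\,\big(1-\beta/2+o(1)\big). \tag{S4}
$$

Let $\xi_j=x(j\eta)$ for $0\le j\le L=\lceil(1+\theta)J/\eta\rceil$. Let $\tilde F$ be $F$ evaluated on the step path defined by $\xi$, continued as a constant beyond age $L\eta$.

If two paths differ on a subset of $[0,a]$ of measure $\mu$, their signatures on $[0,a]$ differ by at most $2\mu(1+a)^k$ in $\ell^1$. Up to age $L\eta$, the measure $\mu$ is at most $\eta$ times the number of flips. Greater ages contribute at most $\eta^{1-o(1)}$, by (S3) and the Cauchy–Schwarz inequality. Thus $\mathbb E|F-\tilde F|_2^2\le\eta^{2-o(1)}$, and (G3) gives $I(x;Z\mid\xi)=o(1)$.

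Let $F^{(a)}$ be $F$ evaluated on the shifted path $x(a+\cdot)$. Splitting the auxiliary Poisson process at $a$ gives

$$
f_j=\sum_{i=0}^{j-1}e^{-a}\frac{a^i}{i!}\,S(0,a)\,f^{(a)}_{j-i}+\mathbb E_\Gamma[S(0,\Gamma_j);\ \Gamma_j\le a]. \tag{S5}
$$

Given the path on $[0,a]$, this is an affine map of $F^{(a)}$. For $a\le2J$, its linear part has norm at most $(1+2J)^k$. By (G1), $Z$ can then be simulated from that path and $F^{(a)}+\sigma'G$. The Markov property and stationarity give, for $j<L$,

$$
H(\xi_{j+1}\mid\xi_0,\dots,\xi_j,Z)\ge H(\xi_1\mid\xi_0,Z').
$$

Write $p=\mathbb P(\xi_1\ne\xi_0)=\lambda\eta(1+o(1))$. Then $\log(1/p)=R(1+o(1))$ and $H_2(p)=pR(1+o(1))$. We have shown that

$$
I(x;Z)\le\log2+L\big[H_2(p)-H(\xi_1\mid\xi_0,Z')\big]+o(1). \tag{S6}
$$

Let $\nu$ be the law of $Z'$ given $\xi_0=+$ and $\xi_1=-$. By (S5), $|F-F^{(\eta)}|_2\le\eta^{1-o(1)}=o(\sigma')$ on every path. By (G2) and the Markov property, $\nu$ is within total variation $o(1)$ of $\rho_-$.

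Given $\xi_0=+$ and $Z'$, the posterior probability that $\xi_1=-$ is $p\,d\nu/d\rho_+$. The set where it exceeds $\sqrt p$ has $\rho_+$-measure at most $\sqrt p$, and hence $\nu$-measure at most $1-\beta+o(1)$. Off this set, the negative logarithm of the posterior is at least $\frac12\log(1/p)$. The same holds with the signs exchanged, so

$$
H(\xi_1\mid\xi_0,Z')\ge pR\,\big(\beta/2-o(1)\big).
$$

Substituting in (S6) proves (S4).

**Disjoint layers: the signature retains the flip times.** We claim that

$$
I(x;Z)\ge(1-5\theta-o(1))\,\lambda JR. \tag{S7}
$$

Let $N=\lfloor(1-2\theta)\lambda J\rfloor$. Let $t=(t_1,\dots,t_N)$ be the first $N$ holding times of $x$, and $a_N$ their sum. They are independent exponentials of rate $\lambda$. They are also independent of the remaining path $W=x(a_N+\cdot)$, which determines $x(0)$. Given $W$,

$$
S(0,a_N)=\exp(t_1e_{w_1})\cdots\exp(t_Ne_{w_N}),
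$$

with known alternating signs $w_i$.

*Step 1: this polynomial map has rank $N$.* We use the standard increasing chain of irreducible varieties, applied to signatures in [20]. Let $\mathcal V_j$ be the complex Zariski closure of the products of the first $j$ factors. It is irreducible, has dimension at most $j$, and is contained in $\mathcal V_{j+1}$.

Suppose $\mathcal V_j=\mathcal V_{j+1}$ for some $1\le j<N$. Then $\mathcal V_j$ is stable under right multiplication by both groups $\exp(\mathbb Ce_+)$ and $\exp(\mathbb Ce_-)$. It therefore contains the closed group that they generate. The Lie algebra of this group contains the free $k$-step nilpotent Lie algebra on two generators. By Witt's formula, its dimension is at least $2^{k-1}/k$, which exceeds $N$ for large $\lambda$. This is a contradiction.

The dimensions therefore increase strictly, and $\dim\mathcal V_N=N$. So some $N$ coordinates $\Phi(t)$ of the signature have a Jacobian determinant $\Delta(t)$ that is not identically zero.

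*Step 2: the Jacobian is not too small.* The polynomial $(k!)^N\Delta$ has integer coefficients and degree at most $Nk$. We use the leading-coefficient argument familiar from Mahler measure [21]. Since $t_i$ has density at most $\lambda$, every complex $z$ satisfies

$$
\mathbb E\log|t_i-z|\ge-\int_0^\infty\min\{1,2\lambda e^{-u}\}\,du=-1-\log(2\lambda).
$$

Factor the polynomial in its last variable and apply this bound to each root. Repeat with the leading coefficient, which is a polynomial in the other variables. The total number of roots encountered is at most $Nk$, and the final coefficient is a nonzero integer. Hence

$$
\mathbb E\log|\Delta|\ge-N\log k!-Nk\big(1+\log(2\lambda)\big)=-(2\theta+o(1))NR .
$$

Let $\psi$ and $\varphi$ be the densities of $t$ and $\Phi(t)$, and let $\mathsf H$ denote differential entropy. By Bézout's theorem, each value of $\Phi$ has at most $k^N$ preimages with $\Delta\ne0$. The change-of-variables formula gives $\mathbb E[\varphi(\Phi(t))|\Delta(t)|/\psi(t)]\le k^N$. Since $\mathsf H(t)=N(1-\ell)$, Jensen's inequality yields

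$$
\mathsf H(\Phi(t)\mid W)\ge N(1-\ell)+\mathbb E\log|\Delta|-N\log k\ge-(2\theta+o(1))NR. \tag{S8}
$$

*Step 3: estimating the signature.* Set $U=\eta\lfloor a_N/\eta\rfloor$ if $a_N\le(1-\theta)J$, and $U=\infty$ otherwise. Then $H(U)=O(R)$. A Poisson tail bound gives $\mathbb P(U=\infty)\le e^{-\theta^2\lambda J/2}\le\eta^2$.

Let $\gamma_J$ be the density of $\Gamma_J$, let $S^W$ be the signature of $W$, and define

$$
g(a)=\int_0^\infty\gamma_J(a+b)\,S^W(0,b)\,db .
$$

Then

$$
f_J=S(0,a_N)\,g(a_N)+\mathbb E_\Gamma[S(0,\Gamma_J);\ \Gamma_J<a_N].
$$

When $U<\infty$, three bounds hold.

- The last term has $\ell^1$ norm at most $\eta^{2-o(1)}$, by (S1) and (S3).
- Since $\gamma_J'=\gamma_{J-1}-\gamma_J$, we have $|g'(a)|_1\le2(1+J+k)^k$. Thus $|g(a_N)-g(U)|_1\le\eta^{1-o(1)}$.
- The constant term of $g(U)$ is at least $1/2$, and its length-$j$ part has norm at most $(J+k)^j$. Expanding the inverse as a finite geometric series gives $|g(U)^{-1}|_1\le2\sum_{j\le k}(4(J+k))^j=\eta^{-o(1)}$.

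Let $Z_J$ be the last component of $Z$. Set $\hat S=Z_J\,g(U)^{-1}$ when $U<\infty$, and $\hat S=0$ otherwise. On the event $U=\infty$, use (S1), the Cauchy–Schwarz inequality and $\mathbb E(1+a_N)^{2k}\le(1+J+2k)^{2k}$. Altogether,

$$
\mathbb E|\hat S-S(0,a_N)|_1\le\eta^{1-\theta-o(1)}.
$$

A real variable with mean absolute value $\mu$ has differential entropy at most $\log(2e\mu)$. Applying this to the error in each coordinate of $\Phi$ gives

$$
\mathsf H(\Phi(t)\mid Z,U,W)\le-(1-\theta-o(1))NR .
$$

Combining this with (S8),

$$
I(x;Z)\ge I(\Phi(t);Z,U\mid W)-H(U)\ge(1-3\theta-o(1))NR,
$$

which proves (S7).

Comparing (S4) with (S7) gives $\beta\le12\theta+o(1)$. Thus $n\ge\exp(2\log^2\lambda/\theta)$ layers determine $X(0)$ with error at most $6\theta+o(1)$. Choosing $\theta$ small and applying Fano's inequality proves Theorem 2. ∎

## References

1. S. Bo and A. Celani, Multiple-scale stochastic processes: decimation, averaging and beyond, *Phys. Rep.* **670**, 1 (2017).
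2. N. Friedman and R. Kupferman, Dimension reduction in singularly perturbed continuous-time Bayesian networks, arXiv:1206.6835.
3. D. Alberici, D. Gabrielli and G. Pallotta, The invariant measure of multiscale Markov chains via fast arborescence factorization, arXiv:2606.31596.
4. G. Nicoletti and D. M. Busiello, Information propagation in multilayer systems with higher-order interactions across timescales, *Phys. Rev. X* **14**, 021007 (2024).
5. G. Nicoletti and D. M. Busiello, Information propagation in Gaussian processes on multilayer networks, *J. Phys. Complex.* **5**, 045004 (2024).
6. G. Nicoletti and D. M. Busiello, Stochastic processes with multiple temporal scales: timescale separation and information, *J. Stat. Mech.* (2025) 124004.
7. A. Raiola, G. Nicoletti and D. M. Busiello, Resolving the backbone of multiscale interactions through mutual information rates, arXiv:2611.12554.
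8. B. W. Knight, Dynamics of encoding in a population of neurons, *J. Gen. Physiol.* **59**, 734 (1972).
9. C. van Vreeswijk and H. Sompolinsky, Chaos in neuronal networks with balanced excitatory and inhibitory activity, *Science* **274**, 1724 (1996).
10. M. Bahadorian, C. Zechner and C. Modes, The gift of gab: probing the limits of dynamic concentration-sensing across a network of communicating cells, arXiv:1910.00897.
11. J. E. Hirsch, An index to quantify an individual's scientific research output, *Proc. Natl. Acad. Sci. USA* **102**, 16569 (2005).
12. D. Eppstein and E. S. Spiro, The h-index of a graph and its application to dynamic subgraph statistics, *J. Graph Algorithms Appl.* **16**, 543 (2012).
13. L. Lamport, Time, clocks, and the ordering of events in a distributed system, *Commun. ACM* **21**, 558 (1978).
14. T. E. Harris, Nearest-neighbor Markov interaction processes on multidimensional lattices, *Adv. Math.* **9**, 66 (1972).
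15. K.-T. Chen, Integration of paths, geometric invariants and a generalized Baker–Hausdorff formula, *Ann. Math.* **65**, 163 (1957).
16. V. A. Kaimanovich and A. M. Vershik, Random walks on discrete groups: boundary and entropy, *Ann. Probab.* **11**, 457 (1983).
17. J. M. Horowitz and M. Esposito, Thermodynamics with continuous information flow, *Phys. Rev. X* **4**, 031015 (2014).
18. N. Holden, R. Pemantle, Y. Peres and A. Zhai, Subpolynomial trace reconstruction for random strings and arbitrary deletion probability, *Math. Stat. Learn.* **2**, 275 (2020).
19. A. Burudgunte, P. Valiant and H. Wang, Quasipolynomial trace reconstruction, arXiv:2607.04073.
20. C. Améndola, P. Friz and B. Sturmfels, Varieties of signature tensors, *Forum Math. Sigma* **7**, e10 (2019).
21. K. Mahler, On some inequalities for polynomials in several variables, *J. London Math. Soc.* **37**, 341 (1962).
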